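\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\oA}{\overline{A}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The Optimistic Policy Gradient as a Limit of Performance Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimistic value functions score a policy by the best return available to an auxiliary policy that pays for departing from it. Zhang, Li, Ozdaglar, Shamma and Zardini found their gradient, for general convex risk measures, by differentiating a nonlinear Bellman equation and iterating the resulting recursion. We give a simpler proof in which the $Q$-function is never differentiated. One telescoping sum places the change in value between two averages of the same one-step quantity, and the two averages agree to first order. The same sum gives the Bellman equation, and differentiability of the value becomes a conclusion rather than a premise. As a by-product, the equivalence of stationary points and Nash equilibria extends from deterministic to arbitrary product policies.
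\end{abstract}

\section{Introduction}
Policy gradient methods in reinforcement learning (RL) rest on a formula for the derivative of a long-run value in terms of one-step quantities~\cite{sutton}. Risk-sensitive versions are known for Markov coherent risk~\cite{tamar} and dynamic convex risk~\cite{coache}, both through Lagrangian saddle points, and for soft robust Markov decision processes (MDPs)~\cite{softrobust}. For cooperative multi-agent RL, Zhang et al.~\cite{source} introduced risk-seeking, or \emph{optimistic}, value functions. Their main result is the corresponding gradient formula~\cite[Theorem~2]{source}. Its proof establishes a Bellman equation, differentiates it through both the policy and the $Q$-function, identifies one of the derivatives by~\cite[Lemma~6]{softrobust}, and iterates. The existence of the gradient is taken for granted.

Risk-neutral RL offers another route. The \emph{performance difference lemma}~\cite{kakade} follows from the telescoping sum of reward shaping~\cite{ng}, and gives the gradient in the limit~\cite{cao,bhandari}. Closest to our argument, Li, Lan and Zhao~\cite{li} prove a one-sided version of that lemma for robust MDPs. They separately use Danskin's theorem to get differentiability when the worst case is unique. For entropy regularization, Adamczyk et al.\ study shaping and changes of the prior policy~\cite{shaping}, as well as two-sided value bounds~\cite{bounds}.

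Optimistic values present an obstacle to Danskin's theorem. The policy enters only through a penalty, which can be infinite and discontinuous even for a smooth risk measure. We therefore ask: \emph{does the optimistic gradient formula follow, in full generality, from a direct comparison of two policies?}

\paragraph*{Statement of contribution}
We show that it does. The entire proof is a telescoping sum (Lemma~\ref{lem}) followed by a limit (Appendix~A). It uses no lemma of~\cite{source} or~\cite{softrobust}, and no fixed-point, implicit function or envelope theorem. The devices are classical: the sum is that of~\cite{kakade,ng}, squeezing between two maximizers is the idea behind envelope theorems~\cite{danskin,milgrom}, and maximizers converge by Berge's argument~\cite{berge}. Our contribution is to arrange the comparison so that the penalty drops out of both bounds, leaving only the risk measure at a fixed $Q$-function.

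\section{Preliminaries}
We recall the setting of~\cite{source} and fix notation.

\subsection{Markov Decision Processes (MDPs)}
Let $\cS$ and $\cA$ be finite state and action sets, with transition kernel $P$, reward $r$ and discount $\gamma\in[0,1)$. Let $\Delta$ be the probability simplex on $\cA$. We write $\pi_s=\pi(\cdot|s)\in\Delta$, $Q_s=Q(s,\cdot)$ and $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. A policy $\mu$ started at $s_0$ has expectation $\bE^\mu_{s_0}$ and visitation distribution
\[
d^\mu_{s_0}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}^{\mu}_{s_0}(s_t=s).
\]
This is a uniformly convergent series of polynomials in $\mu$, so it is continuous in $\mu$.

On a domain that is not open, such as $\Delta$, differentiability means having a first-order expansion along the domain. As usual, $\pi^\theta\nabla_\theta\log\pi^\theta$ stands for $\nabla_\theta\pi^\theta$, also where $\pi^\theta$ vanishes.

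\subsection{Optimistic Value Functions}
Given a penalty $D$, a baseline policy $\pi$ and a sequence $\mu=(\mu_t)_{t\ge0}$ of auxiliary policies, put
\[
J^\pi_\mu(s_0)=\bE^\mu_{s_0}\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-D(\mu_{t,s_t}\|\pi_{s_t})\big).
\]
A single policy is identified with a constant sequence. With suprema taken entrywise, the optimistic value, $Q$- and advantage functions are
\[
V^\pi=\sup_\mu J^\pi_\mu,\qquad
Q^\pi=r+\gamma\sup_\mu PJ^\pi_\mu,\qquad
A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).
\]

\subsection{Convex Risk Measures}
For each $p\in\Delta$, let $\sigma(p,\cdot):\bR^{\cA}\to\bR$ be a convex risk measure. That is, it is convex and nonincreasing, and $\sigma(p,f+m)=\sigma(p,f)-m$ for constants $m$. As in~\cite{source}, the penalty is its conjugate,
\begin{equation}\label{eq:D}
D(u\|p)=\sup_{q\in\bR^{\cA}}\{\langle u,q\rangle-\sigma(p,-q)\}\in(-\infty,+\infty].
\end{equation}

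\begin{theorem}[Dual representation~\cite{follmer}]
For all $p\in\Delta$ and $q\in\bR^{\cA}$,
\begin{equation}\label{eq:dual}
\sigma(p,-q)=\max_{u\in\Delta}\{\langle u,q\rangle-D(u\|p)\}.
\end{equation}
\end{theorem}

In particular, $D(\cdot\|p)$ is bounded below and finite somewhere, so $V^\pi$ is finite. Call a policy $\mu$ \emph{greedy for $(\pi,Q)$} if $\mu_s$ attains the maximum in~\eqref{eq:dual} at $(p,q)=(\pi_s,Q_s)$ for every $s$. The \emph{optimistic policy} $\hpi$ is a greedy policy for $(\pi,Q^\pi)$.

\begin{example}[Entropic risk~\cite{follmer}]\label{ex}
For $\beta>0$, the risk measure $\sigma(p,-q)=\beta^{-1}\log\sum_a p(a)e^{\beta q(a)}$ has penalty $\beta^{-1}\KL(u\|p)$. The objective in~\eqref{eq:dual} equals $\sigma(p,-q)-\beta^{-1}\KL(u\|u^*)$, where $u^*(a)\propto p(a)e^{\beta q(a)}$. Hence $u^*$ is the only maximizer.
\end{example}

\section{Performance Difference and Policy Gradient Theorem for Optimistic Value Functions}
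We first compare the values of two arbitrary policies, with no regularity assumption. The gradient is then obtained by letting one policy approach the other.

\begin{lemma}[Optimistic performance difference]\label{lem}
Let $\pi,\pi'$ be policies with optimistic policies $\hpi,\hpi'$.
\begin{enumerate}
\item[(a)] $V^\pi(s)=\sigma(\pi_s,-Q^\pi_s)$, \ $Q^\pi=r+\gamma PV^\pi$, \ and $V^\pi=J^\pi_{\hpi}$.
\item[(b)] Let $\delta(s)=\sigma(\pi'_s,-Q^\pi_s)-V^\pi(s)$, and let $\nu$ be greedy for $(\pi',Q^\pi)$. Then
\begin{equation}\label{eq:squeeze}
\langle d^{\nu}_{s_0},\delta\rangle
\le(1-\gamma)\big(V^{\pi'}(s_0)-V^\pi(s_0)\big)
\le\langle d^{\hpi'}_{s_0},\delta\rangle .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V=V^\pi$ and $Q=r+\gamma PV$. Define $\delta$ with $Q$ in place of $Q^\pi$; the two will turn out to be equal. Insert $-V(s_0)=\sum_t\gamma^t(\gamma V(s_{t+1})-V(s_t))$ and condition the $t$-th term on $s_t$, which is allowed because that term is at most a constant times $\gamma^t$. For every sequence $\mu$ we get
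\begin{align}
J^{\pi'}_\mu(s_0)-V(s_0)
&=\bE^\mu_{s_0}\sum_{t\ge0}\gamma^t\big(\langle\mu_{t,s_t},Q_{s_t}\rangle-D(\mu_{t,s_t}\|\pi'_{s_t})-V(s_t)\big)\notag\\
&\le\bE^\mu_{s_0}\sum_{t\ge0}\gamma^t\delta(s_t)\label{eq:tel}
\end{align}
by~\eqref{eq:dual}, with equality if $\mu$ is greedy for $(\pi',Q)$.

(a) Take $\pi'=\pi$. Bounding the expected return from time $1$ onward by $V(s_1)$ gives $V(s)\le\sigma(\pi_s,-Q_s)$, that is, $\delta\ge0$. For $\mu$ greedy for $(\pi,Q)$, equality in~\eqref{eq:tel} then gives
\[
0\ge J^\pi_\mu(s_0)-V(s_0)\ge\delta(s_0)\ge0 .
\]
So $\delta=0$ and $J^\pi_\mu=V$ at all states at once, whence $Q^\pi=Q$.

(b) For the lower bound, take $\mu=\nu$ in~\eqref{eq:tel}, where equality holds, and use $J^{\pi'}_\nu\le V^{\pi'}$. For the upper bound, take $\mu=\hpi'$ and use $J^{\pi'}_{\hpi'}=V^{\pi'}$ from (a).
\end{proof}

The lemma leads to~\cite[Theorem~2]{source}, which we state with its regularity conditions made explicit.

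\begin{theorem}[Optimistic policy gradient]\label{thm}
Let $\sigma$ be continuous. Fix $\theta$, write $\pi=\pi^\theta$, and suppose that the right side of~\eqref{eq:pg} is well defined. That is, the parametrization is differentiable at $\theta$, each $\sigma(\cdot,-Q^\pi_s)$ is differentiable at $\pi_s$, and $\hpi$ is unique. Then $V^{\pi^\theta}(s_0)$ is differentiable at $\theta$, and
\begin{equation}\label{eq:pg}
\nabla_\theta V^{\pi^\theta}(s_0)=\frac1{1-\gamma}\sum_s d^{\hpi}_{s_0}(s)\sum_a
\frac{\partial\sigma(\pi_s,-Q^\pi_s)}{\partial\pi(a|s)}\,
\pi^\theta(a|s)\nabla_\theta\log\pi^\theta(a|s),
\end{equation}
where the partial derivative acts on the first argument of $\sigma$. For the entropic risk, only differentiability of the parametrization need be assumed. In that case $\hpi(a|s)\propto\pi(a|s)e^{\beta Q^\pi(s,a)}$ and
\begin{equation}\label{eq:ent}
\nabla_\theta V^{\pi^\theta}(s_0)=\frac1{\beta(1-\gamma)}\sum_{s,a}d^{\hpi}_{s_0}(s)\,
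e^{\beta A^\pi(s,a)}\,\pi^\theta(a|s)\nabla_\theta\log\pi^\theta(a|s).
\end{equation}
\end{theorem}

The proof, in Appendix~A, lets $\pi'\to\pi$ in~\eqref{eq:squeeze}. Both $\nu$ and $\hpi'$ tend to $\hpi$, so the two bounds have the same first-order term.

\begin{rmk}[Interpretation]
The baseline policy changes the value through the one-step gain $\delta$, and also by moving the auxiliary trajectories. Since $\delta$ vanishes at $\pi'=\pi$, the second effect is of higher order and need not be computed. This removes three steps of the proof in~\cite{source}: the chain rule through $Q^{\pi^\theta}$, the imported identity $\partial\sigma/\partial Q=\hpi$, and the gradient recursion. In their place we need only that a limit of maximizers is a maximizer. The Bellman equation comes from the case $\pi'=\pi$ of the same sum.
\end{rmk}

\begin{rmk}[Scope]\label{rmk:scope}
No case covered by the argument of~\cite{source} is lost. That paper lists no regularity conditions, but it applies the chain rule to $\sigma$ in both arguments. Differentiability of $\sigma$ implies our conditions on $\sigma$ and $\hpi$, and the proof works even if $\sigma$ is differentiable only at the points $(\pi_s,-Q^\pi_s)$. Without uniqueness of $\hpi$, the gradient may not exist. Appendix~B checks these claims.

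We assume no smoothness of $D$. For instance, the risk-neutral choice $\sigma(p,-q)=\langle p,q\rangle$ has $D(u\|p)=+\infty$ for $u\ne p$. There $\nu=\hpi'=\pi'$, and~\eqref{eq:squeeze} becomes the identity of~\cite{kakade}.
\end{rmk}

\section{Equilibria in multi-agent learning}
Lemma~\ref{lem} also shortens the equilibrium analysis of~\cite{source}. Take the entropic risk and product policies $\pi(a|s)=\prod_i\pi_i(a_i|s)$, with parameters $\theta_{s,a_i}=\pi_i(a_i|s)$. For an initial distribution $\rho$, let $F(\theta)=\bE_{s_0\sim\rho}V^{\pi^\theta}(s_0)$ and $d^{\hpi}_\rho=\bE_{s_0\sim\rho}d^{\hpi}_{s_0}$. Formula~\eqref{eq:ent} gives the gradient found in~\cite[Lemma~2]{source}:
\begin{equation}\label{eq:ma}
\frac{\partial F}{\partial\theta_{s,a_i}}=\frac{d^{\hpi}_\rho(s)}{1-\gamma}\,\oA_i(s,a_i),
\qquad
\oA_i(s,a_i)=\beta^{-1}\bE_{a_{-i}\sim\pi_{-i}(\cdot|s)}e^{\beta A^\pi(s,a_i,a_{-i})}.
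\end{equation}
Call $\pi^\theta$ \emph{first-order stationary} if $\langle\nabla F(\theta),\theta'-\theta\rangle\le0$ for all feasible $\theta'$. Call it a \emph{Nash equilibrium} if no single agent can increase $F$. The next statement is~\cite[Theorem~3]{source} without its restriction to deterministic policies. The risk-neutral analogue is in~\cite{gradientplay}.

\begin{corollary}[Stationary points and equilibria]
If $\rho(s)>0$ for all $s$, a product policy is first-order stationary if and only if it is a Nash equilibrium.
\end{corollary}

\begin{proof}
Let $\pi$ be first-order stationary and $\pi'=(\pi_i',\pi_{-i})$. Since $d^{\hpi}_\rho\ge(1-\gamma)\rho>0$, varying one state at a time in~\eqref{eq:ma} gives $\langle\pi'_{i,s}-\pi_{i,s},\oA_i(s,\cdot)\rangle\le0$. Also $\sum_a\pi(a|s)e^{\beta A^\pi(s,a)}=1$ by Lemma~\ref{lem}(a). Hence
\[
e^{\beta\delta(s)}=\sum_a\pi'(a|s)e^{\beta A^\pi(s,a)}
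=1+\beta\langle\pi'_{i,s}-\pi_{i,s},\oA_i(s,\cdot)\rangle\le1 .
\]
So $\delta\le0$, and~\eqref{eq:squeeze} gives $V^{\pi'}\le V^\pi$. Conversely, at an equilibrium the derivative of $F$ toward each unilateral deviation is nonpositive. Summing over agents gives stationarity.
\end{proof}

\section{Conclusion}
A single telescoping sum yields the Bellman equation for optimistic values and a two-sided performance difference bound. The policy gradient theorem, including existence of the gradient, is the limit of that bound. The limit uses compactness of the simplex, so an extension to infinite action spaces would need another reason for the maximizers to converge.

\appendix
\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
Apply Lemma~\ref{lem} to $\pi'=\pi^{\theta+h}$ and let $h\to0$. Writing $g(s)$ for the sum over $a$ in~\eqref{eq:pg}, we have
\[
\delta(s)=\sigma(\pi^{\theta+h}_s,-Q^\pi_s)-\sigma(\pi^\theta_s,-Q^\pi_s)
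=\langle g(s),h\rangle+o(\|h\|).
\]
By~\eqref{eq:squeeze}, $V^{\pi'}\to V^\pi$, and so $Q^{\pi'}\to Q^\pi$. Thus $\nu_s$ and $\hpi'_s$ are maximizers in~\eqref{eq:dual} at points $(p,q)$ tending to $(\pi_s,Q^\pi_s)$.

A vector $u\in\Delta$ is a maximizer at $(p,q)$ exactly when $D(u\|p)\le\langle u,q\rangle-\sigma(p,-q)$. This is a closed condition on $(u,p,q)$, because~\eqref{eq:D} is a supremum of continuous functions. Since $\Delta$ is compact and $\hpi$ is unique, both $\nu$ and $\hpi'$ tend to $\hpi$. By continuity of $\mu\mapsto d^\mu_{s_0}$, both ends of~\eqref{eq:squeeze} equal
\[
\sum_s d^{\hpi}_{s_0}(s)\langle g(s),h\rangle+o(\|h\|).
\]
This proves differentiability and~\eqref{eq:pg}.

The entropic risk is smooth, and Example~\ref{ex} gives the uniqueness and the form of $\hpi$. By Lemma~\ref{lem}(a),
\[
\frac{\partial\sigma(\pi_s,-Q^\pi_s)}{\partial\pi(a|s)}
=\frac{e^{\beta Q^\pi(s,a)}}{\beta\sum_b\pi(b|s)e^{\beta Q^\pi(s,b)}}
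=\beta^{-1}e^{\beta A^\pi(s,a)},
\]
which turns~\eqref{eq:pg} into~\eqref{eq:ent}.
\end{proof}

\subsection{Regularity Conditions}
This section verifies Remark~\ref{rmk:scope}. It is not used in the proof of Theorem~\ref{thm}.

\emph{Differentiability at the relevant points suffices.}
Continuity of $\sigma$ and uniqueness of $\hpi$ served only to make the maximizers converge. Suppose instead that $\phi(p,q)=\sigma(p,-q)$ is differentiable at $(p,q)=(\pi_s,Q^\pi_s)$, with gradient $m$ in $q$. Let $u_n$ be a maximizer at $(p_n,q_n)\to(p,q)$, and set $\varepsilon_n=\|p_n-p\|+\|q_n-q\|+1/n$. For each $v\in\bR^{\cA}$, \eqref{eq:dual} gives
\[
\varepsilon_n\langle u_n,v\rangle
\le\phi(p_n,q_n+\varepsilon_nv)-\phi(p_n,q_n)
=\varepsilon_n\langle m,v\rangle+o(\varepsilon_n).
\]
Using both $v$ and $-v$ shows that $u_n\to m$. Constant sequences show that $m$ is the only maximizer at $(p,q)$. So $\hpi$ is unique and the maximizers converge to it, as required.

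\emph{Uniqueness cannot be dropped.}
Take $\gamma>0$, $\cS=\{0,1,2\}$, $\cA=\{1,2\}$ and
\[
\sigma(p,-q)=\tfrac12\langle p,q\rangle+\tfrac12\max_a q(a),
\]
which is continuous and affine in $p$. State $2$ is absorbing with zero reward. At state $1$, actions $1$ and $2$ pay $\frac12$ and $-\frac32$, both lead to state $2$, and $\pi^\theta(1|1)=\frac12+\theta$. At state $0$, the policy is uniform, and action $i$ pays nothing and leads to state $i$. Lemma~\ref{lem}(a) gives $V^{\pi^\theta}(2)=0$, $V^{\pi^\theta}(1)=\theta$ and
\[
V^{\pi^\theta}(0)=\tfrac{\gamma}{4}\theta+\tfrac{\gamma}{2}\max\{\theta,0\},
\]
which has no derivative at $\theta=0$.

\end{document}
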